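# Global Random Maximization of Feedforward Neural Networks at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of the maximum of a feedforward neural network on a compact domain of $\mathbb R^{d_0}$ from its outputs at $n$ independent uniform inputs. For Leaky ReLU networks, Li and Abbas-Turki (2023) bounded the mean-square error of the sample maximum by $O(n^{-2/\alpha})$, where the tail exponent $\alpha$ equals $d_0$ when the maximizer is unique. We show that the same outputs yield a mean-square error $O(1/n)$ in every dimension. A single estimator achieves this for every network with ReLU, Leaky ReLU, sigmoid, softplus or tanh activations, without knowing the inputs, the dimension or the architecture. As in the earlier bound, the constant depends on the network. We determine the optimal rate for every tail exponent, including logarithmic factors, and the same estimator attains it. Analyticity alone does not give the rate $1/n$: for general analytic functions with a nondegenerate maximum and $d_0\ge5$, the optimal rate is $(\log n)^{d_0-4}/n$.

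**Keywords:** Global optimization; neural network; Monte Carlo simulation; endpoint estimation; o-minimal structure.

**MSC codes:** 90C26, 68T07, 65C05, 62G32, 03C64.

## 1 Introduction

Trained neural networks are cheap to evaluate in parallel, which makes random sampling an attractive way to estimate their maximum. One draws independent uniform inputs $\zeta_1,\dots,\zeta_n$ in a domain $D_0\subset\mathbb R^{d_0}$, computes the outputs $Y_i=G(\zeta_i)$ of the network $G$, and infers $y^*=\max_{D_0}G$ from them.

Li and Abbas-Turki (2023) analyze this method with the sample maximum $Y_{(n)}$ as the estimator. For a Leaky ReLU network on a polytope, the distribution function $F$ of the output is piecewise polynomial. If $\alpha\le d_0$ is the multiplicity of $y^*$ as a root of $1-F$, their Theorems 3.2 and 3.5 give a Weibull limit at scale $n^{-1/\alpha}$ and a mean-square error $O(n^{-2/\alpha})$. Their dimension-free bound needs a density that does not vanish at $y^*$, that is, $\alpha=1$. A network with a unique maximizer has $\alpha=d_0$.

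Estimating $y^*$ from the outputs is an endpoint problem. In global random search it is usually treated with a fixed number of extreme order statistics (Cooke (1979); de Haan (1981); Zhigljavsky and Žilinskas (2008)), which keeps the order $n^{-2/\alpha}$. Hall (1982) obtained faster rates from a growing number of extremes; see also Hall and Wang (1999). These methods fit a model to the leading part of the tail, and their exponent still deteriorates as $\alpha$ grows unless that model is exact. For a known parametric family, the change of regime at $\alpha=2$ goes back to Woodroofe (1972, 1974) and Smith (1985). Other methods use the inputs, by averaging the best ones (Meunier et al. (2021)) or by choosing them adaptively (Malherbe and Vayatis (2017)). Throughout this paper, only the outputs are observed.

We prove that the dimension can be removed from the exponent with no assumption on the maximizers and no knowledge of the network. For Leaky ReLU networks the mean-square errors compare as follows.

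| | $\alpha=1$ | $\alpha=2$ | $\alpha\ge3$ |
|---|---|---|---|
| Li and Abbas-Turki (2023) | $n^{-2}$ | $n^{-1}$ | $n^{-2/\alpha}$ |
| This paper (optimal) | $n^{-2}$ | $(n\log n)^{-1}$ | $n^{-1}$ |

The result also covers networks of any depth with smooth activations, whose tails may involve fractional powers and logarithms.

Several ingredients come from earlier work. The form of the tail follows from Comte et al. (2000), and such volume asymptotics are familiar in statistics from Watanabe (2009). Selecting the first adequate class in a countable list is an idea used by Dembo and Peres (1994) for testing, and by Heinrich and Kahn (2015) for pointwise root-$n$ rates in finite mixtures. Identification of an analytic model from finitely many values appears in Sontag (2002) and, for input-output samples of tanh networks, in Grohs and Trödler (2026). We apply that idea to the output distribution. One of our kernels is a variant of the Müntz–Legendre functions (Borwein et al. (1994)).

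Section 2 states the main results. Section 3 constructs the endpoint estimators on which they rest. Section 4 works out a canonical example. The proofs are in Sections 5 and 6.

## 2 Optimal Random Maximization of a Neural Network

Section 2.1 describes the output distribution near its maximum. Section 2.2 gives the optimal rates for networks, and Section 2.3 compares networks with more general functions.

### 2.1 The output distribution

**Assumption 2.1** *The domain $D_0\subset\mathbb R^{d_0}$ is a nonempty compact semialgebraic set equal to the closure of its interior, such as a polytope or a ball. The inputs $\zeta_1,\zeta_2,\dots$ are independent and uniform on $D_0$.*

This assumption holds throughout Section 2. A *network* $G:\mathbb R^{d_0}\to\mathbb R$ is a finite composition of affine maps and coordinatewise activations. Each neuron may use any of the activations
$$a_+\max\{x,0\}+a_-\min\{x,0\},\qquad \frac1{1+e^{-x}},\qquad \log(1+e^x),\qquad \tanh x,$$
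with its own real slopes $a_\pm$.

Let $F$ be the distribution function of $Y_i=G(\zeta_i)$, and let $\bar F=1-F$. The endpoints $y_*$ and $y^*$ of $F$ are the minimum and the maximum of $G$ on $D_0$. An *estimator* is a sequence of Borel functions $T_n(Y_1,\dots,Y_n)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Definition 2.1** *A distribution function with finite right endpoint $y^*$ has type $(\alpha,m,q,M)$ if, for all small $t>0$,*
$$\bar F(y^*-t)=\sum_{l=0}^M\sum_{k=0}^\infty c_{kl}\,t^{\alpha+k/q}\log^l(1/t).\tag{2.1}$$
*Here each series in $k$ converges, $\alpha>0$ is rational, $c_{0m}>0$, $c_{0l}=0$ for $l>m$, and the integers $q\ge1$ and $M\ge0$ are as small as possible.*

The type is unique, and (2.1) may be differentiated term by term.

**Property 2.1** *Let $G$ be a network or, more generally, a continuous subanalytic function on $D_0$. Then either $F$ has an atom at $y^*$, or $F$ has a type.*

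Three examples show the range of types.

- For piecewise affine activations on a polytope, $F$ is piecewise polynomial of degree at most $d_0$. This follows by applying Curry and Schoenberg (1966) to a triangulation on whose simplices $G$ is affine; see also Theorem 2.2 of Li and Abbas-Turki (2023). Without an atom at $y^*$, we have $m=0$, and $\alpha$ is the root multiplicity.
- If $G$ is analytic and all its maximizers are interior and nondegenerate, the analytic Morse lemma gives $\bar F(y^*-t)=t^{d_0/2}h(t)$, with $h$ analytic and $h(0)>0$. The type is $(d_0/2,0,1,0)$.
- For the softplus activation $a$, the network $a(z_1)+a(z_2)-a(z_1+z_2)-a(0)$ is comparable to $-z_1z_2$ on $[0,1]^2$. It has $\alpha=m=1$.

Standard extreme value arguments now give the exact error of the sample maximum for all the activations above.

**Proposition 2.1** *If the output distribution has type $(\alpha,m,q,M)$, put $c_n=\big(\alpha^m/(c_{0m}\,n\log^mn)\big)^{1/\alpha}$. Then $c_n^{-1}(Y_{(n)}-y^*)$ converges to the Weibull distribution with parameter $\alpha$, and*
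$$\mathbb E(Y_{(n)}-y^*)^2\sim\Gamma(1+2/\alpha)\,c_n^2 .$$

A faster rate therefore requires a different estimator.

### 2.2 Optimal performance of the randomization method

For a distribution of type $(\alpha,m,q,M)$, define
$$r_n=\begin{cases}(n\log^mn)^{-2/\alpha},&\alpha<2,\\ (n\log^{m+1}n)^{-1},&\alpha=2,\\ n^{-1},&\alpha>2.\end{cases}\tag{2.2}$$

**Theorem 2.1** *There is a single estimator $\hat y_n$ such that, for every dimension $d_0$, every domain $D_0$ and every network $G$,*
$$\mathbb E(\hat y_n-y^*)^2=O(1/n).$$
*More precisely, this error is exponentially small if $F$ has an atom at $y^*$, and it is $O(r_n)$ otherwise.*

**Corollary 2.1** *For each $\lambda\in(0,1)$ there is an interval, computed from the outputs alone, with the following property. For every network without an atom at $y^*$, its asymptotic coverage of $y^*$ is at least $\lambda$, and its length is at most $Cn^{-1/2}$ with probability tending to one.*

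For comparison, the interval in Corollary 3.1 of Li and Abbas-Turki (2023) has length of order $n^{-1/\alpha}$.

The rate (2.2) cannot be improved, even if the network is known up to one parameter. For $b<y^*$ and $\theta\ge0$, append one Leaky ReLU neuron to $G$:
$$G_\theta=b+\min\{G-b,0\}+e^\theta\max\{G-b,0\}.\tag{2.3}$$
Then $G_0=G$, the maximum of $G_\theta$ is $y_\theta^*=b+e^\theta(y^*-b)$, and the type does not depend on $\theta$.

**Theorem 2.2** *Let $G$ be any network without an atom at $y^*$, and let $b$ be close enough to $y^*$. There is $c>0$ such that the risk $\mathcal R_n(\theta)=\mathbb E_\theta(T_n-y_\theta^*)^2$ of every estimator satisfies:*

(i) *$\mathcal R_n(\theta)+\mathcal R_n(\theta+\sqrt{r_n})\ge2c\,r_n$ for all large $n$, uniformly in $\theta\ge0$;*

(ii) *$\limsup_n\mathcal R_n(\theta)/r_n\ge c$ for almost every $\theta\in[0,1]$.*

In particular, the sample maximum has the optimal rate exactly when $\alpha<2$.

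**Remark 2.1** The constant in Theorem 2.1 depends on the network, as does the constant in Theorem 3.5 of Li and Abbas-Turki (2023). This is unavoidable. The networks $G$ and $\min\{G,y^*-c_n\}$ produce the same $n$ outputs with probability tending to $e^{-1}$. No estimator can therefore improve on the order $c_n^2$ uniformly over all networks near $G$.

**Remark 2.2** The construction of $\hat y_n$ uses cell decompositions, and we claim no bound on its computational cost. For Leaky ReLU networks on a polytope, Theorem 3.1 reaches $O(1/n)$ with an elementary algorithm that needs only $d_0$ and the outputs.

### 2.3 Comparison with general functions

Theorem 2.1 uses the fact that each architecture has finitely many parameters. Without this structure the power of $n$ is still dimension-free, but a logarithmic loss is necessary.

**Theorem 2.3** (i) *There is a single estimator $\tilde y_n$ with the following property for every $d_0$, every $D_0$ and every continuous subanalytic function on $D_0$. If $F$ has an atom at $y^*$ or $\alpha\le2$, the bounds of Theorem 2.1 hold. If $\alpha>2$, then*
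$$\mathbb E(\tilde y_n-y^*)^2=O\!\left(\frac{(\log n)^{2q(M+1)(\alpha-2)}(\log\log n)^m}{n}\right).\tag{2.4}$$
*For $d_0\ge5$ and an analytic function whose maximizers are interior and nondegenerate, this is $O\big((\log n)^{d_0-4}/n\big)$.*

(ii) *Let $D_0$ be the unit ball, with $d_0\ge5$. There is $c>0$ such that every estimator $T_n$ satisfies*
$$\mathbb E(T_n-y^*)^2\ge c\,(\log n)^{d_0-4}/n\quad\text{for infinitely many }n$$
*at some function that is analytic near $D_0$ and has a unique maximizer, which is interior and nondegenerate.*

## 3 Limiting theorems of endpoint estimators

In this section $Y_1,Y_2,\dots$ are independent, with a common distribution function $F$ that has finite endpoints $y_*$ and $y^*$. Write $X=y^*-Y_1$. Let $F_n$ be the empirical distribution function, $\bar F_n=1-F_n$ and $\Delta_n=\|F_n-F\|_\infty$. By Massart (1990),
$$\mathbb P(\Delta_n>x)\le2e^{-2nx^2},\qquad\text{and hence}\qquad\mathbb E\Delta_n^2\le1/n.\tag{3.1}$$
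We call a sequence of events *negligible* if its probability is $O(\exp(-n^c))$.

### 3.1 Selection of a class of distributions

To *safeguard* an estimator, we replace it by $Y_{(n)}$ when it is undefined or when the two largest observations coincide. Otherwise we project it on $[Y_{(n)},Y_{(n)}+1]$. This has three consequences.

- The error is at most $y^*-y_*+1$, so negligible events do not affect our rates.
- If $F$ has an atom of mass $p$ at $y^*$, the result differs from $y^*$ with probability at most $n(1-p)^{n-1}$.
- If $F$ has a type, it is continuous on some interval $[b,y^*]$ with $0<y^*-b<1$. Outside the negligible event $\{Y_{(n)}\le b\}$, safeguarding almost surely does not increase the error.

**Lemma 3.1** *Let $\mathcal M_1,\mathcal M_2,\dots$ be nonempty weakly closed sets of distribution functions. Let $\hat\jmath_n$ be the first $j\le n$ such that the Lévy distance from $F_n$ to $\mathcal M_j$ is at most $n^{-1/4}$. If $F\in\bigcup_j\mathcal M_j$, then outside a negligible event $\hat\jmath_n$ is the first index $j$ with $F\in\mathcal M_j$.*

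For a type $\tau=(\alpha,m,q,M)$ and an integer $B\ge2$, let $\mathcal A(\tau,B)$ consist of the distribution functions of type $\tau$ that satisfy two conditions:

(a) $|y^*|\le B$, the expansion (2.1) holds on $(0,1/B)$, and $|c_{kl}|\le B^{1+k/q}$;

(b) the set $\Lambda=\{(k,l):k\le B,\ |c_{kl}|\ge1/B\}$ contains $(0,m)$ and a pair with $l=M$, and its first coordinates together with $q$ have greatest common divisor one.

**Lemma 3.2** *The countably many sets $\mathcal A(\tau,B)$ are weakly closed. Every distribution function of type $\tau$ belongs to $\mathcal A(\tau,B)$ for some $B$.*

Thus the type, and an interval on which (2.1) holds, can be learned from the data.

### 3.2 Mean-square error

We begin with polynomial tails of degree at most $d$. The endpoint is then a simple root of a suitable derivative of the tail polynomial, and simple roots are stable under perturbation. Let $\check y_n$ be the safeguarded output of the following steps.

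(i) For integers $0\le j\le\log n$, let $b_j$ be the largest multiple of $2^{-j}$ strictly below $Y_{(n)}$. Interpolate $\bar F_n$ by a polynomial of degree at most $d$ at $d+1$ equally spaced nodes from $b_j$ to $Y_{(n)}$. Let $P$ be the first such polynomial that is within $n^{-1/4}$ of $\bar F_n$ on all of $[b_j,Y_{(n)}]$.

(ii) Let $\hat\alpha$ be the first $k\ge1$ with $|P^{(k)}(Y_{(n)})|>1/\log n$.

(iii) Return the real root of $P^{(\hat\alpha-1)}$ closest to $Y_{(n)}$.

**Theorem 3.1** *If $F$ is a polynomial of degree at most $d$ on $[y^*-\epsilon,y^*]$ for some $\epsilon>0$, then $\mathbb E(\check y_n-y^*)^2=O(1/n)$.*

This is the hypothesis of Theorem 3.5 in Li and Abbas-Turki (2023).

For smooth activations the tail is an infinite series. Finitely many values of $F$ nevertheless determine the endpoint stably. Below, *definable* means definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the restricted analytic functions and the exponential.

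**Theorem 3.2** *Let $\{F_\theta:\theta\in\Theta\}$ be a family of distribution functions such that $(\theta,y)\mapsto F_\theta(y)$ is definable. Suppose that each $F_\theta$ has a finite right endpoint and no atom there. Then the family is a countable union of weakly closed sets $\mathcal M$ with the following property. There are points $x_1,\dots,x_k$ and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$, depending on $\mathcal M$, such that*
$$y^*=\Psi\big(F(x_1),\dots,F(x_k)\big)\qquad\text{for all }F\in\mathcal M.$$

If $L$ is the Lipschitz constant of $\Psi$ for the maximum norm, it follows that
$$\big|\Psi\big(F_n(x_1),\dots,F_n(x_k)\big)-y^*\big|\le L\Delta_n.\tag{3.2}$$
The mean-square error is therefore at most $L^2/n$, for every $n$ and uniformly on $\mathcal M$.

The remaining rates come from estimating equations. For a compactly supported $C^1$ function $\phi$ and $\rho>0$, put
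$$Z_n(y)=\frac1n\sum_{i=1}^n\phi(y-Y_i),$$
and let $T_n(\phi,\rho)$ be the smallest minimizer of $|Z_n|$ on $[Y_{(n)},Y_{(n)}+\rho]$.

**Proposition 3.1** *For every $n$ and every $\kappa>0$,*
$$\begin{aligned}\mathbb E\big(T_n(\phi,\rho)-y^*\big)^2\le{}&\frac4{\kappa^2}\Big[\big(\mathbb E\phi(X)\big)^2+\frac{\mathbb E[\phi(X)^2]}n\Big]\\&+\rho^2\,\mathbb P\Big(\min_{|y-y^*|\le\rho}|Z_n'(y)|<\kappa\Big)+(y^*-y_*)^2F(y^*-\rho)^n.\end{aligned}\tag{3.3}$$

**Theorem 3.3** *Let $F\in\mathcal A(\tau,B)$, with $\tau=(\alpha,m,q,M)$ and $\alpha\ge2$. There are $\phi_n$ and $\rho_n$, depending only on $\tau$, $B$ and $n$, such that the mean-square error of $T_n(\phi_n,\rho_n)$ is:*

(i) *$O\big((n\log^{m+1}n)^{-1}\big)$ if $\alpha=2$;*

(ii) *bounded as in (2.4) if $\alpha>2$.*

## 4 Numerical Illustration

Consider the canonical example of Li and Abbas-Turki (2023), with $\bar F(y)=((3-y)/2)^d$ on $[1,3]$ and $d\ge3$. The sample maximum has mean-square error asymptotic to $4\Gamma(1+2/d)\,n^{-2/d}$.

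We use $\check y_n$ with the multiplicity set to $d$, as is appropriate for a unique maximizer in dimension $d$. Outside a negligible event, step (i) selects the window $[2,Y_{(n)}]$. Step (iii) then gives
$$\check y_n=Y_{(n)}+h\Big(\frac{D^{(d-1)}}{D^{(d)}}-\frac{d-1}2\Big),$$
where
$$h=\frac{Y_{(n)}-2}d,\qquad D^{(k)}=\sum_{i=0}^k(-1)^{k-i}\binom ki\bar F_n(Y_{(n)}-ih).$$
By Donsker's theorem and the delta method, $\sqrt n(\check y_n-3)$ is asymptotically centered normal, with variance
$$\sigma_d^2=\frac{(2d)^d}{(d\cdot d!)^2}\sum_{i=1}^d\Big[\binom{d-2}{i-1}+\frac{d-1}2\binom{d-1}{i-1}\Big]^2\big(i^d-(i-1)^d\big).$$

Table 1 is computed from these asymptotic formulas, without simulation. The constant $\sigma_d^2$ grows quickly with $d$, but the saving in sample size grows as well.

| $d$ | $\sigma_d^2$ | $n$ for $Y_{(n)}$ | $n$ for $\check y_n$ |
|---|---|---|---|
| 3 | 5.73e+01 | 6.9e+12 | 5.7e+09 |
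| 4 | 1.33e+03 | 1.3e+17 | 1.3e+11 |
| 7 | 2.61e+07 | 8.8e+29 | 2.6e+15 |

Table 1: Sample sizes at which $4\Gamma(1+2/d)n^{-2/d}$ and $\sigma_d^2/n$ equal $10^{-8}$.

## 5 Appendix: Proofs in section 2

We use the following theorem of Comte et al. (2000); see also Theorem 1.3 of Cluckers and Miller (2011). If $A\subset\mathbb R^p\times\mathbb R^d$ is globally subanalytic with bounded fibers $A_x$, then $x\mapsto\operatorname{vol}(A_x)$ is *constructible*. This means that it is a polynomial in globally subanalytic functions and in logarithms of positive globally subanalytic functions. In particular, it is definable.

**Proof of Property 2.1.** A network restricted to $D_0$ is globally subanalytic, because its analytic activations are evaluated only on compact intervals. The same holds for a continuous subanalytic function, whose graph is compact. Hence $t\mapsto\bar F(y^*-t)$ is constructible.

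For small $t>0$, a constructible function is a polynomial in $\log t$ whose coefficients are convergent Puiseux series (Kaiser and Ruppert (2017), Proposition 1.2). Our function is positive for $t>0$. Without an atom at $y^*$ it tends to zero with $t$, so its dominant term has a positive exponent and a positive coefficient. □

**Proof of Proposition 2.1.** By (2.1), $n\bar F(y^*-c_nx)\to x^\alpha$ for $x>0$. Therefore
$$\mathbb P(y^*-Y_{(n)}\ge c_nx)=F(y^*-c_nx)^n\to e^{-x^\alpha}.$$
The function $t^{-\alpha/2}\bar F(y^*-t)$ increases on some interval $(0,\epsilon]$. For large $n$, the probability above is thus at most $\exp(-x^{\alpha/2}/2)$ on $1\le x\le\epsilon/c_n$. The event $y^*-Y_{(n)}>\epsilon$ has exponentially small probability. Dominated convergence gives
$$c_n^{-2}\,\mathbb E(Y_{(n)}-y^*)^2\to\int_0^\infty2xe^{-x^\alpha}dx=\Gamma(1+2/\alpha).\qquad\square$$

**Proof of Theorem 2.1.** Fix the following discrete data:

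- the dimension, the architecture and the kind of activation at each neuron;
- a Boolean combination of polynomial inequalities of given degrees, describing the domain;
- an integer bound on the weights, biases, slopes and input coordinates.

Let $\theta$ collect the weights, biases, slopes and polynomial coefficients, and write $G^\theta$ and $D^\theta$ for the corresponding network and domain. The set $\{(\theta,y,z):z\in D^\theta,\ G^\theta(z)\le y\}$ is globally subanalytic. Thus $F_\theta(y)$, a ratio of two volumes, is definable on the definable set where $\operatorname{vol}(D^\theta)>0$. Having no atom at the right endpoint is also a definable condition. Theorem 3.2 applies to the resulting family.

There are countably many choices of the discrete data. We obtain one list $\mathcal M_1,\mathcal M_2,\dots$ of classes as in Theorem 3.2 whose union contains the output distribution of every network without an atom at $y^*$.

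To define $\hat y_n$, apply Lemma 3.1 to an enumeration of the nonempty classes $\mathcal A(\tau,B)$. Then proceed according to the selected exponent.

- If $\alpha<2$, return $Y_{(n)}$.
- If $\alpha=2$, return the estimator of Theorem 3.3 (i).
- If $\alpha>2$, apply Lemma 3.1 to the list $(\mathcal M_j)$, and return the estimator in (3.2) for the selected class.

Finally, safeguard the result. None of these steps depends on the network or its domain.

If $F$ has an atom at $y^*$, safeguarding gives an exponentially small error. Otherwise, by Property 2.1 and Lemmas 3.1 and 3.2, each selection returns a fixed class containing $F$, outside a negligible event. The three rates follow from Proposition 2.1, Theorem 3.3 (i) and (3.2), respectively. □

**Proof of Corollary 2.1.** Select a class from the list $(\mathcal M_j)$ by Lemma 3.1. Center the interval at the estimator in (3.2), and give it the half-length $L\sqrt{\log(2/(1-\lambda))/(2n)}$. The claim follows from (3.1) and (3.2). □

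Both lower bounds use Le Cam's two-point method (Tsybakov (2009), Chapter 2). Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If $H^2(P,Q)\le A/n\le1$, then
$$\int\min(dP^n,dQ^n)\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2A}.$$
Hence, for any estimator and any real numbers $x,x'$,
$$\mathbb E_P(T_n-x)^2+\mathbb E_Q(T_n-x')^2\ge\tfrac14e^{-2A}(x-x')^2.\tag{5.1}$$

**Proof of Theorem 2.2.** Let $s$ be the density of $y^*-Y_1$ near zero. By (2.1), if $\epsilon=y^*-b$ is small enough, then
$$0<s(t)\le Ct^{\alpha-1}\log^m(1/t),\qquad|s'(t)|\le Cs(t)/t,\qquad0<t\le\epsilon.$$
The output laws $F_\theta$ of (2.3) coincide on $(-\infty,b]$. On $(b,\infty)$, use the variable $v=\log(\epsilon/(y-b))$. In this variable, the restriction of $F_\theta$ has density $p(v+\theta)$, where
$$p(v)=\epsilon e^{-v}s\big(\epsilon(1-e^{-v})\big)\mathbf 1_{\{v>0\}}.$$
For $v>0$ we have $|p'(v)|\le(1+C/v)\,p(v)$.

Split the Hellinger integral at $v=\delta$, and apply the Cauchy–Schwarz inequality on $v>\delta$. For small $\delta>0$,
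$$\begin{aligned}H^2(F_\theta,F_{\theta+\delta})&=\int\big(\sqrt{p(v+\delta)}-\sqrt{p(v)}\big)^2dv\le2\int_0^{2\delta}p+\frac{\delta^2}4\int_\delta^\infty\frac{(p')^2}p\\&\le C\delta^\alpha\log^m(1/\delta)+C\delta^2\Big(1+\int_\delta^1v^{\alpha-3}\log^m(e/v)\,dv\Big).\end{aligned}$$
For $\delta=\sqrt{r_n}$ this is at most $C/n$ in each case of (2.2). Since $y^*_{\theta+\delta}-y^*_\theta\ge\epsilon\delta$, inequality (5.1) proves (i).

For (ii), consider the Borel set
$$A_N=\{\theta\in[0,1]:\mathcal R_n(\theta)<c\,r_n\text{ for all }n\ge N\}.$$
By (i), it is disjoint from $A_N-\sqrt{r_n}$ for all large $n$. Translation is continuous in $L^1$ and $r_n\to0$, so $A_N$ has measure zero. Taking the union over $N$ proves (ii). □

**Proof of Theorem 2.3.** (i) Define $\tilde y_n$ in the same way as $\hat y_n$, but use Theorem 3.3 (ii) when the selected exponent exceeds $2$. Only the classes $\mathcal A(\tau,B)$ are then needed. By Property 2.1, the last paragraph of the proof of Theorem 2.1 applies to every continuous subanalytic function. For the type $(d_0/2,0,1,0)$, the exponent of $\log n$ in (2.4) is $d_0-4$.

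(ii) Put $d=d_0$ and $\alpha=d/2>2$. Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on $\{|u|<2\}$ that are real on the real axis and vanish at $1$. Let $\mathcal B\subset\mathcal H$ be a closed ball around the function $1-u$, so small that
$$-2\le\psi'\le-\tfrac12,\qquad|\psi''|\le1\qquad\text{on }[0,1],\text{ for all }\psi\in\mathcal B.$$
The function $z\mapsto\psi(|z|^2)$ has the unique, nondegenerate maximizer $0$ in $D_0$. Its output density is
$$f_\psi(y)=\frac{\alpha u^{\alpha-1}}{|\psi'(u)|},\qquad y=\psi(u),\quad0<u<1.$$
By Fatou's lemma, the risk $\mathcal R_n(\psi)=\mathbb E_\psi(T_n-\psi(0))^2$ is lower semicontinuous on $\mathcal B$.

*A localized perturbation.* Let $K=\lfloor\log n/(4d\log11)\rfloor$, let $\mathsf T_K$ be the Chebyshev polynomial, and set
$$v(u)=\frac{1-\mathsf T_K(1-2u)}{2K^2u},\qquad p_n(u)=(1-u)v(u)^d,\qquad\delta_n^2=\frac{K^{d-4}}n.$$
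The polynomial $v$ satisfies $v(\sin^2x)=\sin^2(Kx)/(K\sin x)^2$. Hence $v(0)=1$ and $0\le v(u)\le\min\{1,(K^2u)^{-1}\}$ on $[0,1]$. Markov's polynomial inequality gives $|v'|\le2K^2$ there, so $|p_n'|\le CK^2v^{d-1}$. Substituting $x=K^2u$, and using $2<\alpha<2(d-1)$, we obtain
$$\int_0^1\big(p_n^2u^{-2}+(p_n')^2\big)u^{\alpha-1}du\le CK^{4-d}.\tag{5.2}$$
On $|u|=2$ we have $|\mathsf T_K(1-2u)|\le11^K$, and therefore $|p_n|\le3\cdot11^{dK}\le3n^{1/4}$. Thus $\delta_np_n\to0$ in $\mathcal H$.

*The two-point bound.* Suppose that $\psi_\theta=\psi+\theta p_n\in\mathcal B$ for $0\le\theta\le\delta_n$. For fixed $y>0$, the density $f_{\psi_\theta}(y)$ is continuous in $\theta$. It vanishes for $\theta\le y-\psi(0)$ and is smooth for larger $\theta$, with
$$\partial_\theta\log f_{\psi_\theta}(y)=-\frac{p_n}{\psi_\theta'}\Big(\frac{\alpha-1}u-\frac{\psi_\theta''}{\psi_\theta'}\Big)-\frac{p_n'}{\psi_\theta'},\qquad u=\psi_\theta^{-1}(y).$$
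By (5.2), the Fisher information along this segment is at most $CK^{4-d}$. Integrating $\partial_\theta\sqrt{f_{\psi_\theta}}$ and applying the Cauchy–Schwarz inequality gives $H^2\le C\delta_n^2K^{4-d}=C/n$ between its ends. The two maxima differ by $\delta_n$. By (5.1), there is $c>0$, depending only on $d$, such that for large $n$
$$\mathcal R_n(\psi)+\mathcal R_n(\psi+\delta_np_n)\ge3c\,(\log n)^{d-4}/n.\tag{5.3}$$

*Conclusion.* The sets
$$\{\psi\in\mathcal B:\mathcal R_n(\psi)\le c(\log n)^{d-4}/n\text{ for all }n\ge N\}$$
are closed. They have empty interior, by (5.3) and because $\delta_np_n\to0$. By Baire's theorem, some $\psi\in\mathcal B$ belongs to none of them. □

## 6 Appendix: Proofs in section 3

### 6.1 Proofs in subsection 3.1

**Proof of Lemma 3.1.** Let $j_0$ be the first index with $F\in\mathcal M_{j_0}$. The Lévy distance metrizes weak convergence, so $F$ is at positive distance from each of the finitely many earlier classes. The Lévy distance is also bounded by the uniform distance. For large $n$, the event $\Delta_n\le n^{-1/4}$ therefore implies $\hat\jmath_n=j_0$. Its complement is negligible by (3.1). □

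**Proof of Lemma 3.2.** Let $F$ have type $\tau$. Convergence of (2.1) gives (a) for all large $B$. The minimality of $q$ and $M$ is witnessed by finitely many nonzero coefficients, which gives (b) for all large $B$.

Now let $F_i\in\mathcal A(\tau,B)$ converge weakly to $F$. Along a subsequence, the endpoints converge to some $y$, every coefficient converges, and the set $\Lambda$ is constant. By (a), the series converge locally uniformly on $(0,1/B)$ to the series with the limiting coefficients.

This limiting series equals $\bar F(y-t)$ at the continuity points of $F$, hence for all $t\in(0,1/B)$. Moreover, $\bar F=0$ on $[y,\infty)$. The bounds in (a) and the identities $c_{0l}=0$ for $l>m$ pass to the limit, and $\Lambda$ can only grow. Thus (b) holds, the endpoint is $y$, and the type is still $\tau$. □

### 6.2 Proofs in subsection 3.2

**Proof of Theorem 3.1.** Let $P_*$ be the polynomial equal to $\bar F$ on $[y^*-\epsilon,y^*]$, and let $\alpha\le d$ be the multiplicity of its root $y^*$. Outside a negligible event,
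$$\Delta_n\le n^{-1/3}\qquad\text{and}\qquad y^*-Y_{(n)}\le n^{-1/(2d)}.$$
Assume these inequalities, and let $n$ be large.

Let $b_j^*$ be the largest multiple of $2^{-j}$ strictly below $y^*$. Let $j_0$ be the first $j$ such that $\bar F=P_*$ on $[b_j^*,y^*]$. Then $b_j=b_j^*$ for $j\le j_0$.

For $j<j_0$, there is $y'<y^*$ such that $\bar F$ is not a polynomial of degree at most $d$ on $[b_j^*,y']$. Its uniform distance from these polynomials is positive, so step (i) rejects $j$.

For $j=j_0$, the spacing of the nodes is bounded below. The difference between the interpolant and $P_*$ interpolates $F-F_n$, so its coefficients are $O(\Delta_n)$. Step (i) therefore accepts $j_0$.

It follows that $P^{(k)}(Y_{(n)})=O(n^{-1/3}+n^{-1/(2d)})$ for $k<\alpha$, while $P^{(\alpha)}(Y_{(n)})\to P_*^{(\alpha)}(y^*)\ne0$. Hence $\hat\alpha=\alpha$.

On a fixed neighborhood of $y^*$, $|P^{(\alpha)}|$ is bounded below, and $P^{(\alpha-1)}(y^*)=O(\Delta_n)$. So $P^{(\alpha-1)}$ has exactly one root in that neighborhood, within $C\Delta_n$ of $y^*$. Step (iii) returns this root, and (3.1) completes the proof. □

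**Proof of Theorem 3.2.** We use two facts about $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller (1994); van den Dries (1998), Chapter 3).

- *Analytic cell decomposition.* Given finitely many definable sets and functions, the ambient space has a finite cylindrical decomposition into definable cells that partitions each set. The cells are embedded analytic submanifolds, and each function is analytic on each cell of its domain.
- *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the finite members have bounded cardinality.

*Step 1: continuity in the parameter.* The endpoint $y^*(\theta)=\inf\{y:F_\theta(y)=1\}$ is definable. Decompose $\Theta\times\mathbb R$ so that $F_\theta(y)$ is analytic on each cell and the graphs of $y^*$ and $y^*-1$ are unions of cells. It suffices to treat one base cell $\Theta_0\subset\Theta$.

The cells above $\Theta_0$ are the graphs of finitely many ordered continuous functions, and the open bands that these graphs delimit. One of the functions is $y^*$. Let $\xi$ be the one immediately below it. Then $F_\theta$ is analytic on $(\xi(\theta),y^*(\theta))$.

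If $\theta_i\to\theta$ in $\Theta_0$, continuity on the bands gives $F_{\theta_i}(y)\to F_\theta(y)$ for all but finitely many $y$. Thus $\theta\mapsto F_\theta$ is weakly continuous on $\Theta_0$.

*Step 2: finitely many values determine the endpoint.* For a compact interval $I$ with distinct rational endpoints, let
$$U=\{\theta\in\Theta_0:I\subset(\xi(\theta),y^*(\theta))\}.$$
These countably many sets are definable, are open in $\Theta_0$, and cover $\Theta_0$. Fix one of them.

For $\theta,\theta'\in U$, analyticity shows that $\{y\in I:F_\theta(y)=F_{\theta'}(y)\}$ is finite or equal to $I$. By uniform finiteness, there is $k$ such that this set has fewer than $k$ elements whenever it is finite. Choose distinct $x_1,\dots,x_k\in I$, and put
$$V(\theta)=\big(F_\theta(x_1),\dots,F_\theta(x_k)\big).$$
The map $V$ is definable and continuous on $U$.

Suppose that $V(\theta)=V(\theta')$ and $y^*(\theta)\le y^*(\theta')$. Then $F_\theta=F_{\theta'}$ on $I$, and by analytic continuation on $[\min I,y^*(\theta))$. Since $F_\theta$ has no atom at its endpoint, $F_{\theta'}(y^*(\theta)-)=1$. Hence $y^*(\theta')=y^*(\theta)$. We conclude that $y^*=\Psi_0\circ V$ for a definable function $\Psi_0$ on $V(U)$.

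*Step 3: Lipschitz pieces.* Decompose $V(U)$ into cells $Q$ on which $\Psi_0$ is analytic. Cells are locally closed, so each set $U\cap V^{-1}(Q)$ is locally closed. It is therefore a countable union of compact sets $\mathcal K$.

By Step 1, $\mathcal M=\{F_\theta:\theta\in\mathcal K\}$ is weakly compact. The set $V(\mathcal K)$ is a compact subset of the submanifold $Q$. Local extensions of $\Psi_0|_Q$ and a partition of unity give a smooth, compactly supported function $\Psi$ on $\mathbb R^k$ that agrees with $\Psi_0$ on $V(\mathcal K)$. This function is Lipschitz. □

**Proof of Proposition 3.1.** Write $T=T_n(\phi,\rho)$. If $Y_{(n)}\le y^*-\rho$, then $y_*\le T\le y^*$. This accounts for the last term.

Otherwise the search interval contains $y^*$ and lies in $[y^*-\rho,y^*+\rho]$, so $|T-y^*|\le\rho$. If in addition $|Z_n'|\ge\kappa$ on the latter interval, then
$$\kappa|T-y^*|\le|Z_n(T)-Z_n(y^*)|\le2|Z_n(y^*)|.$$
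Since $Z_n(y^*)$ is an average of $n$ independent copies of $\phi(X)$, (3.3) follows. □

**Proof of Theorem 3.3 (i).** Let $s$ be the density of $X$ near zero. Put $\beta=1/(2q)$, $\eta=\beta/8$ and $\ell=\log n$. By (2.1), for some polynomial $Q$ of degree $m$,
$$s(t)=t\,Q(\log(1/t))+O(t^{1+\beta}),\qquad s'(t)\sim2c_{0m}\log^m(1/t)\qquad(t\downarrow0).$$
The functions $1,u,u\log u,\dots,u\log^mu$ are linearly independent. We may therefore fix $\chi\in C_c^\infty((1,2))$ with
$$\int\chi(u)\,du=1,\qquad\int\chi(u)\,u\log^lu\,du=0\quad(0\le l\le m).$$
Take
$$\phi(t)=\sum_hh^{-1}\chi(t/h),\qquad\rho=n^{-1/2}\ell,$$
where $h$ runs over the powers of $2$ in $[n^{-1/2+\eta},n^{-1/2+2\eta}]$. The number of summands is of order $\ell$, their supports are disjoint, and $\mathbb P(X\le3h)\le Ch^2\ell^m$.

The moment conditions remove the leading term of $s$. Since $(1/2-2\eta)(1+\beta)\ge1/2+\eta$,
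$$|\mathbb E\phi(X)|\le C\sum_hh^{1+\beta}\le Cn^{-1/2-\eta},\qquad\mathbb E[\phi(X)^2]\le C\ell^{m+1}.\tag{6.1}$$
Integration by parts gives, for large $n$,
$$\mathbb EZ_n'(y^*)=-\sum_h\int\chi(u)s'(hu)\,du=-(2c_{0m}+o(1))\sum_h\log^m(1/h)\le-3\kappa,$$
where $\kappa=c\,\ell^{m+1}$. Also,
$$\operatorname{Var}Z_n'(y^*)\le\frac Cn\sum_hh^{-2}\ell^m\le C\ell^mn^{-2\eta}.$$
For large $n$ we have $\rho\le h$ for every $h$ in the sum. Hence
$$\mathbb E\sup_{|y-y^*|\le\rho}|Z_n'(y)-Z_n'(y^*)|\le C\rho\sum_hh^{-3}\,\mathbb P(X\le3h)\le C\ell^{m+1}n^{-\eta}.$$

By Chebyshev's and Markov's inequalities, the probability in (3.3) is $O(n^{-\eta})$. The second term of (3.3) is therefore $O(\ell^2n^{-1-\eta})$. The third is $O(e^{-c\ell^2})$, because $\bar F(y^*-\rho)\ge c\rho^2$. By (6.1), the first is $O(1/(n\ell^{m+1}))$. □

**Proof of Theorem 3.3 (ii).** Multiply the observations by the known constant $2^qB$, which preserves the type. By (a), we may then assume that (2.1) holds on $(0,2)$ with $|c_{kl}|\le C2^{-k}$.

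On $(0,1]$, the density $s$ of $X$ and its derivative $s'$ have expansions of the same form, with exponents $\alpha-1+k/q$ and $\alpha-2+k/q$ respectively. Their coefficients are $O((k+1)^22^{-k})$. The part of $s'$ with $k=0$ is $t^{\alpha-2}$ times a polynomial of degree $m$ in $\log(1/t)$, with leading coefficient $\alpha(\alpha-1)c_{0m}$.

*Step 1: the kernel.* Put
$$K=4q+\lceil2\log_2n\rceil,\qquad N=m+4q(M+1)+4,\qquad\gamma=2q(M+1)(\alpha-2).$$
Define the rational functions
$$\Pi(z)=\prod_{k=1}^K\Big(\frac{\alpha-1+k/q-z}{z-1+k/q}\Big)^{M+1},\qquad W(z)=\frac{(\alpha-1-z)^m}{(z+4)^N}\prod_{k=1}^{4q}(z-1+k/q)^{M+1},$$
and $\Phi=W\Pi/\Pi(\alpha-1)$. The function $W$ does not depend on $n$, and it is $O(|z|^{-4})$ at infinity. Moreover,
$$|\Pi|=1\ \text{ on }\operatorname{Re}z=\frac\alpha2,\qquad\frac1{\Pi(\alpha-1)}=\prod_{k=1}^K\Big(1+\frac{q(\alpha-2)}k\Big)^{M+1}\le CK^{\gamma/2}.\tag{6.2}$$

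The zeros of $W$ cancel the poles of $\Pi$ with $k\le4q$, so all poles of $\Phi$ lie in $\operatorname{Re}z<-3$. On the line $\operatorname{Re}z=-3$, each quotient in $\Pi$ with $k>4q$ has modulus at most $1+q(\alpha+6)/(k-4q)$. Hence $|\Phi(z)|\le K^C|z|^{-4}$ on that line. Set
$$\phi(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=-3}\Phi(z)\,t^{-z}\,dz\quad(t>0),\qquad\phi(t)=0\quad(t\le0).$$
This function is real. Closing the contour to the right shows that it vanishes for $t\ge1$. Differentiating under the integral gives $|\phi^{(j)}(t)|\le K^Ct^{3-j}$ for $j\le2$ and $t>0$. Thus $\phi\in C^2(\mathbb R)$, with $\|\phi\|_{C^2}\le K^C$.

The function $v\mapsto\phi(e^{-v})$ is the inverse Laplace transform of $\Phi$. Therefore
$$\int_0^1\phi(t)\,t^{z-1}\log^l(1/t)\,dt=(-1)^l\Phi^{(l)}(z),\qquad\operatorname{Re}z>-3.\tag{6.3}$$

*Step 2: bias and slope.* The function $\Phi$ has a zero of order $M+1$ at $\alpha-1+k/q$ for $1\le k\le K$. At $\alpha-1$ it vanishes to order exactly $m$, and
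$$w_0:=(-1)^m\Phi^{(m)}(\alpha-1)=(-1)^mW^{(m)}(\alpha-1)>0$$
does not depend on $n$.

By (6.3), $\phi$ annihilates the terms of $s$ with $k\le K-q$ and the terms of $s'$ with $1\le k\le K$. The terms with larger $k$ contribute $O(K^C2^{-K})=O(1/n)$. Hence
$$\mathbb E\phi(X)=O(1/n),\qquad\mathbb E\phi'(X)=-\int\phi\,s'=-2\kappa+O(1/n),\tag{6.4}$$
where $2\kappa=\alpha(\alpha-1)c_{0m}w_0$.

*Step 3: variance.* By Plancherel's theorem and (6.2),
$$\int_0^1\phi(t)^2t^{\alpha-1}dt=\frac1{2\pi}\int_{\mathbb R}|\Phi(\alpha/2+ix)|^2dx\le CK^\gamma.$$
We have $s(t)\le Ct^{\alpha-1}\log^m(e/t)$ on $(0,1]$. Split $\int\phi^2s$ at $t=K^{-A}$. Since $\|\phi\|_\infty\le K^C$, the lower part is bounded if $A$ is a large enough constant. On the upper part, $\log(e/t)\le C\log K$. Thus
$$\mathbb E[\phi(X)^2]\le CK^\gamma\log^mK.\tag{6.5}$$

*Step 4: conclusion.* Take $\rho=n^{-1/(2\alpha)}$. For $|y-y^*|\le\rho$, the mean value theorem and an integration by parts give
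$$|Z_n'(y)-\mathbb E\phi'(X)|\le\|\phi''\|_\infty(\rho+\Delta_n)\le K^C(\rho+\Delta_n).$$
By (3.1) and (6.4), the event in the second term of (3.3) is negligible. The third term is $O(e^{-c\sqrt n})$. By (6.4) and (6.5), the first term is $O(K^\gamma(\log K)^m/n)$, which is the bound (2.4). □
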